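# A link-roughness threshold for generalized varying coefficient models

Claude

*Autonomous unpublished manuscript*

We study pointwise estimation of $s$-Hölder varying coefficients when the unknown link is non-constant and has only bounded $q$-variation. The errors have bounded conditional variance, and the design density is locally bounded below but need not be continuous. A new estimator attains the rate $n^{-s/(2s+1)}$ whenever $q<2$ and $q\le 2s+1$. If the covariate region on which the density is bounded below avoids the diagonal, this rate is minimax, and every estimator is polynomially slower when $q>\min(2,2s+1)$. In part of the latter range the minimax rate is shown to be $n^{-s/q}$.

## 1 Estimation Method

Let $(Y_i,X_i,U_i)$ $(i=1,\ldots,n)$ be independent copies of an observation from the model

$$Y=g\{\beta(U)^TX\}+\epsilon,\qquad E(\epsilon\mid X,U)=0, \tag{1}$$

where $X\in[-1,1]^p$, $p\ge2$ and $U\in[0,1]$. The link $g$ and the coefficient vector $\beta(\cdot)$ are unknown. We write $Z=(X,U)$ and wish to estimate $\theta_0=\beta(u_0)$ at a fixed $u_0\in(0,1)$.

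Kuruwita, Kulasekera & Gallagher (2011) proved consistency of a localized least squares estimator of $\theta_0$, assuming three continuous derivatives of $g$ and $\beta$ and smooth design densities. Their published article also gives asymptotic normality. Zhang, Li & Xia (2015) and Lin et al. (2022) developed distribution and efficiency theory for smooth links, and Li (2016) used rank correlation for monotone links. In a related composite model, Saidi & Kuchibhotla (2026) allow links of bounded variation. They require a twice differentiable inner function and a smooth covariate density, which they estimate and invert as in Newey & Ruud (2005).

We ask how rough the link can be before the usual rate $n^{-s/(2s+1)}$ is lost, when neither monotonicity of the link nor smoothness of the design is available. Theorem 1 gives a polynomial rate for every $s>0$ and $q\ge1$. Theorem 2 gives lower bounds that locate the threshold at $q=\min(2,2s+1)$. Applying a single index method in a window of width $h$ does not directly give these results: for a Hölder link of order $1/q$, replacing $\beta(u)$ by $\theta_0$ can change the regression function by $h^{s/q}$, whereas we need a bias of order $h^s$.

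We first fix notation. Let $|\cdot|$ be the Euclidean norm, $\mathbf 1$ the vector of ones and $s_0$ the largest integer strictly below $s$. The class $\Sigma(s,L)$ consists of the functions $\beta:[0,1]\to\mathbb R^p$ such that $\mathbf 1^T\beta(u)=1$ for all $u$, the derivatives of orders $0,\ldots,s_0$ are bounded by $L$, and the derivative of order $s_0$ is Hölder of order $s-s_0$ with constant $L$. Their values lie in $\Theta=\{\theta:\mathbf 1^T\theta=1,\ |\theta|\le L\}$, and the index lies in $I=[-L\sqrt p,L\sqrt p]$. For $q\ge1$ put

$$\|g\|_{[q]}=\sup_I|g|+\sup\Big\{\sum_i|g(t_i)-g(t_{i-1})|^q\Big\}^{1/q},$$

the last supremum being over finite increasing sequences in $I$. This norm is finite for Hölder functions of order $1/q$. For $q=1$ it is finite for every monotone function on $I$, whether or not it has jumps.

Let $B\subset(-1,1)^p$ be a closed ball, and call a smooth function with compact support in the interior of $B$ a test function. Define

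$$A(\psi)=\int g(\theta_0^Tx)\psi(x)\,dx .$$

If $\varphi$ is a test function and $v^T\theta_0=0$, integration along lines parallel to $v$ gives $A(v^T\nabla\varphi)=0$. Hence

$$\{A(\partial_1\varphi),\ldots,A(\partial_p\varphi)\}^T\ \text{ is a multiple of }\theta_0. \tag{2}$$

This is the average derivative identity of Härdle & Stoker (1989), in the test function form used by Dalalyan, Juditsky & Spokoiny (2008). It requires no derivative of $g$.

To estimate $A(\psi)$, take a bounded kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,s_0$. Set

$$h=n^{-1/\{s\max(2,q)+1\}},\qquad N=nh,\qquad W=[u_0-h,u_0+h],\qquad K_h(\cdot)=h^{-1}K(\cdot/h).$$

Let $\mathcal F$ be the class of functions $m(x,u)=g\{\beta(u)^Tx\}$ with $\|g\|_{[q]}\le1$ and $\beta\in\Sigma(s,L)$. Let $\mathcal F_0$ be a countable subclass that is dense in $\mathcal F$ for the $L^1(B\times W)$ norm. Define

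$$T(m)=\iint m(x,u)\psi(x)K_h(u-u_0)\,dx\,du,\qquad \Delta(w)=\sup_{m\in\mathcal F_0}\Big|\sum_{i=1}^n w_im(Z_i)-T(m)\Big| .$$

Let $\hat w$ minimize $\Delta(w)^2+|w|^2$ over the vectors with $w_i=0$ whenever $Z_i\notin B\times W$, and put $\hat A(\psi)=\sum_i\hat w_iY_i$. The criterion is continuous, strictly convex and coercive, so $\hat w$ is a unique measurable function of the design. Weights of this minimax linear type go back to Donoho (1994), and our comparison of them with inverse density weights follows Hirshberg & Wager (2021). Here they balance all admissible links and all admissible coefficient curves together.

Finally, fix test functions $\varphi_1,\varphi_2,\ldots$ whose span is $C^1$-dense among test functions, scaled so that $\|\varphi_j\|_{C^{s_0+2}}\le2^{-j}$. Let

$$\hat D_j=\{\hat A(\partial_1\varphi_j),\ldots,\hat A(\partial_p\varphi_j)\}^T,\qquad \hat\lambda_j=\mathbf 1^T\hat D_j,$$

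and let $\hat\jmath$ be the first $j\le n$ that maximizes $|\hat\lambda_j|$. The estimator $\hat\theta$ is the projection of $\hat D_{\hat\jmath}/\hat\lambda_{\hat\jmath}$ onto $\Theta$, or $\mathbf 1/p$ if the denominator vanishes. It uses $s$, $L$ and $q$. We make no claim about its computational cost.

Section 2 analyzes $\hat A(\psi)$, Section 3 gives the rate of $\hat\theta$, and Section 4 contains the lower bounds.

## 2 Convergence of the Weighted Averages

We work under the following conditions, in which $V,c_0,\sigma$ and $\kappa$ are positive constants.

C1: $\beta\in\Sigma(s,L)$.

The constraint $\mathbf 1^T\beta(u)=1$ fixes the scale and sign of the index.

C2: $\|g\|_{[q]}\le V$.

C3: $Z$ has a Lebesgue density $f$, and $f\ge c_0$ on $B\times\mathcal U$ for a fixed neighborhood $\mathcal U$ of $u_0$.

No continuity or upper bound is imposed on $f$. The condition does exclude discrete covariates and an intercept. It is therefore not nested with the design conditions of Kuruwita et al. (2011), which concern the density of $(\theta^TX,U)$.

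C4: $E(\epsilon^2\mid Z)\le\sigma^2$.

C5: $\inf_{c\in\mathbb R}\int_B|g(\theta_0^Tx)-c|\,dx\ge\kappa$.

For a fixed model, C5 only says that $g(\theta_0^Tx)$ is not almost everywhere constant on $B$.

Let $\mathcal P(s,q)$ be the set of models satisfying C1–C5. Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the member of $\mathcal P(s,q)$. Define

$$e_n=\begin{cases}n^{-s/(2s+1)}+n^{-s/q},&1\le q<2,\\[2pt] (\log n)^2\,n^{-s/(qs+1)}+n^{-s/q},&q\ge2.\end{cases}$$

Let $\mathcal S_J$ be the class of functions from $I$ to $\{-6,\ldots,6\}$ that are constant on each member of a partition of $I$ into at most $J$ intervals, possibly degenerate. The first lemma uses a standard device for functions of bounded $q$-variation; compare Dudley (1992).

**Lemma 1** *If $\|g\|_{[q]}\le1$, then $g=\sum_{k\ge0}2^{-k}S_k$ uniformly on $I$, where $S_k\in\mathcal S_{J_k}$ and $J_k=\lceil3\cdot2^{kq}\rceil$.*

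**PROOF :** Let $F(t)$ be the supremum of $\sum|g(t_i)-g(t_{i-1})|^q$ over increasing sequences in $I\cap(-\infty,t]$. Then $F$ is nondecreasing, $0\le F\le1$, and $|g(t)-g(t')|^q\le|F(t)-F(t')|$. The level sets of $\lfloor2^{kq}F\rfloor$ form at most $2^{kq}+1$ intervals, and $g$ oscillates by at most $2^{-k}$ on each.

On each such interval choose a point $t'$ and set $g_k=2^{-k}\lfloor2^kg(t')\rfloor$. Then $|g-g_k|\le2^{1-k}$. The functions $S_0=g_0$ and $S_k=2^k(g_k-g_{k-1})$ are integer valued, bounded by 6, and have at most $J_k$ pieces. □

Write $P$ and $P_n$ for the true and empirical laws of $Z$. Put $\omega(z)=\psi(x)K_h(u-u_0)/f(z)$ on $B\times W$ and $\omega=0$ elsewhere. Expectations of suprema in the next lemma may be read as outer expectations.

**Lemma 2** *Under C3, if $|\psi|\le1$, then*

$$E\sup_{m\in\mathcal F}|(P_n-P)(\omega m)|\le Ce_n .$$

**PROOF :** For a set $E'\subset B\times W$ of Lebesgue measure $|E'|$, condition C3 gives

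$$|\omega|\le C/h,\qquad P(|\omega|1_{E'})\le C|E'|/h,\qquad P(\omega^21_{E'})\le C|E'|/h^2. \tag{3}$$

We use the Bernstein maximal inequality (van der Vaart, 1998, Lemma 19.33). For a family of at most $e^H$ bounded functions $F$, with $H\ge1$, it states that

$$E\max_F|(P_n-P)F|\le C\Big\{\big(H\max_F PF^2/n\big)^{1/2}+H\max_F\|F\|_\infty/n\Big\}. \tag{4}$$

**Analysis of step links**

Let $M(J)$ be the expected supremum of $|(P_n-P)(\omega m)|$ over $m=S\{\beta(u)^Tx\}$ with $S\in\mathcal S_J$ and $\beta\in\Sigma(s,L)$. We claim that

$$M(J)\le C\min\Big[1,\ \Big\{\frac{J\log(2J)}{N}\Big\}^{1/2}+\frac{J(\log n)^2}{N}+\Big(\frac{J}{n^s}\Big)^{1/(1+s)}\Big]. \tag{5}$$

The bound $M(J)\le C$ follows from (3), so assume $J\le n^s$.

Fix $0<\delta\le1$. On $W$, each $\beta$ is its Taylor polynomial at $u_0$ plus $h^s$ times a rescaled member of a fixed Hölder ball. A univariate $s$-Hölder ball has uniform entropy at most $C\varepsilon^{-1/s}$ at radius $\varepsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Hence there is a subset of $\Sigma(s,L)$, of log-cardinality at most $C\{\log(2/\delta)+h\delta^{-1/s}\}$, that contains for every $\beta$ some $\tilde\beta$ with $|\{\beta(u)-\tilde\beta(u)\}^Tx|\le\delta$ on $B\times W$.

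Divide the line into half-open cells of length $\delta$. Call a cell bad if it, or an adjacent cell, contains a breakpoint of $S$. Let $S^\pm$ equal $\pm6$ on the bad cells and $S$ elsewhere. The pair $S^\pm$ is determined by the cells of the breakpoints and the ordered list of values of $S$. Setting $m^\pm=S^\pm\{\tilde\beta(u)^Tx\}$, we have $m^-\le m\le m^+$ on $B\times W$. Since $|\tilde\beta(u)|\ge p^{-1/2}$, the functions $m^+$ and $m^-$ differ on a set of measure at most $ChJ\delta$.

Apply this with $\delta=2^{-l}/J$ for $l\ge0$. The resulting brackets $[m_l^-,m_l^+]$ are nontrivial on sets of measure at most $Ch2^{-l}$. Their number is at most $e^{H_l}$, where

$$H_l=C\{J\log(2J)+Jl+h(J2^l)^{1/s}\}.$$

Let $\tau=(J/n^s)^{1/(1+s)}$, and choose $l_*$ with $2^{-l_*}\le\tau<2^{1-l_*}$. Then $l_*\le C\log n$ and $(J2^{l_*})^{1/s}/n\le C\tau$. Decompose

$$m=m_0^-+\sum_{l=1}^{l_*}(m_l^--m_{l-1}^-)+(m-m_{l_*}^-).$$

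The $l$th increment ranges over at most $e^{2H_l}$ functions, each bounded by 12 and supported on a set of measure at most $Ch2^{-l}$. The contribution of the last term is at most $|(P_n-P)F|+2PF$, where $F=|\omega|(m_{l_*}^+-m_{l_*}^-)$. Thus (3) and (4) give

$$M(J)\le C\tau+C\sum_{l=0}^{l_*}\big\{(2^{-l}H_l/N)^{1/2}+H_l/N\big\}.$$

The part $J\log(2J)+Jl$ of $H_l$ contributes the first two terms in (5). For the remaining part, the sum of the linear terms is at most $C\tau$, and the sum of the square roots is a constant times

$$(J^{1/s}/n)^{1/2}\sum_{l=0}^{l_*}2^{l(1/s-1)/2}.$$

If $s<1$, this is bounded by a multiple of its last term, and hence by $C\tau$. If $s\ge1$, it is at most $C(J/n)^{1/2}\log n\le C(J/N)^{1/2}$. This proves (5).

**Uniform convergence**

By Lemma 1 it suffices to bound $\sum_k2^{-k}M(J_k)$. For $0<y\le1$, splitting the sum at $2^ky=1$ gives

$$\sum_{k\ge0}2^{-k}\min\{1,(2^ky)^\alpha\}\le\begin{cases}Cy,&\alpha>1,\\ Cy\log(2/y),&\alpha=1.\end{cases} \tag{6}$$

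Let $\bar q=\max(q,2s+1)$. Applying (6) with $y=n^{-s/\bar q}$ and $\alpha=\bar q/(1+s)>1$ shows that the third term in (5) contributes at most $Cn^{-s/\bar q}\le Ce_n$.

Suppose $q<2$. The first term contributes at most $CN^{-1/2}\sum_k2^{k(q/2-1)}(k+1)^{1/2}\le CN^{-1/2}$. For the second, choose $\alpha\in(q,2)$ and $y=\{(\log n)^2/N\}^{1/\alpha}$ in (6). The contribution is $O(y)=O(N^{-1/2})$. Here $N^{-1/2}=n^{-s/(2s+1)}$.

Suppose $q\ge2$. For $J\le n^s$ the first two terms, truncated at one, are at most $C\min[1,\{J(\log n)^2/N\}^{1/2}]$, while for $J>n^s$ the third term already exceeds one. Take $\alpha=q/2$ and $y=\{(\log n)^2/N\}^{1/q}$ in (6). The contribution is at most $C(\log n)^2N^{-1/q}$, and $N^{-1/q}=n^{-s/(qs+1)}$. □

**Lemma 3** *Under C1–C4, every test function $\psi$ satisfies*

$$E|\hat A(\psi)-A(\psi)|\le C\|\psi\|_{C^{s_0+1}}\,e_n .$$

**PROOF :** By homogeneity we may assume that $\psi$ has norm one. Let $m$ be the true regression function. Then

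$$|\hat A(\psi)-A(\psi)|\le|\hat A(\psi)-T(m)|+|T(m)-A(\psi)|=\mathrm I+\mathrm{II}.$$

**Analysis of I**

On $B\times W$, the function $m/V$ is a limit of members of $\mathcal F_0$, both in $L^1$ and almost everywhere. As $Z$ has a density, $|\sum_i\hat w_im(Z_i)-T(m)|\le V\Delta(\hat w)$ almost surely. The weights depend only on the design, so C4 gives $E(|\sum_i\hat w_i\epsilon_i|\mid Z_1,\ldots,Z_n)\le\sigma|\hat w|$.

Compare $\hat w$ with the weights $w_i^\circ=\omega(Z_i)/n$. Since $T(m')=P(\omega m')$ for all $m'\in\mathcal F$, Lemma 2 gives $E\Delta(w^\circ)\le Ce_n$. By (3), $E|w^\circ|^2\le C/N$. The definition of $\hat w$ now yields

$$E(\mathrm I)\le(V+\sigma)E\{\Delta(\hat w)^2+|\hat w|^2\}^{1/2}\le(V+\sigma)E\{\Delta(w^\circ)+|w^\circ|\}\le Ce_n .$$

**Analysis of II**

Let $\mathcal H=\{y:\mathbf 1^Ty=0\}$ and, for $\theta\in\Theta$, let $\Psi(\theta)=\int g(\theta^Tx)\psi(x)\,dx$. The substitution $x=y+(t-\theta^Ty)\mathbf 1$, with $y\in\mathcal H$, gives

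$$\Psi(\theta)=\sqrt p\int_{\mathcal H}\int_I g(t)\,\psi\{y+(t-\theta^Ty)\mathbf 1\}\,dt\,dy .$$

Now $\theta$ appears only inside $\psi$, and the integration is over a bounded set. The derivatives of $\Psi$ up to order $s_0+1$ are therefore bounded by $CV$, and $\Psi\circ\beta$ lies in a fixed $s$-Hölder ball. Since $T(m)=\int\Psi\{\beta(u)\}K_h(u-u_0)\,du$ and $A(\psi)=\Psi(\theta_0)$, Taylor's formula and the moment conditions on $K$ give $\mathrm{II}\le Ch^s\le Ce_n$. □

## 3 Rate of Convergence of the Coefficient Estimator

**THEOREM 1** *For every $s>0$ and $q\ge1$,*

$$\sup_{\mathcal P(s,q)}E|\hat\theta-\theta_0|\le Ce_n .$$

*In particular, the bound is $Cn^{-s/(2s+1)}$ when $q<2$ and $q\le2s+1$.*

**PROOF :** Let $D_j$ be the vector in (2) for $\varphi=\varphi_j$. Then $D_j=\lambda_j\theta_0$ with $\lambda_j=\mathbf 1^TD_j$. We first show that there are $j_0$ and $\lambda_0>0$ such that

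$$\max_{j\le j_0}|\lambda_j|\ge\lambda_0\quad\text{throughout }\mathcal P(s,q). \tag{7}$$

The functions $x\mapsto g(\theta^Tx)$, with $\|g\|_{[q]}\le V$ and $\theta\in\Theta$, form a totally bounded subset of $L^1(B)$. To see this, truncate the series of Lemma 1 for $g/V$ and then move $\theta$ and the breakpoints to fine finite grids. The first step makes a uniformly small change, and the second makes a bounded change on a set of small measure.

If (7) failed, there would be a sequence of models along which $D_j\to0$ for every $j$, and along which $g(\theta_0^Tx)$ converges in $L^1(B)$ to some $F$. Then $\int F\nabla\varphi_j=0$ for all $j$, and so $\int F\nabla\varphi=0$ for every test function. Thus $F$ is constant almost everywhere, contradicting C5.

Now let $\mathcal E=\sum_{j\le n}|\hat D_j-D_j|$. Lemma 3 and the scaling of the $\varphi_j$ give $E\mathcal E\le Ce_n$. Suppose $n\ge j_0$ and $\sqrt p\,\mathcal E\le\lambda_0/2$. Then $|\hat\lambda_{\hat\jmath}|\ge\lambda_0/2$ by (7), and

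$$|\hat D_{\hat\jmath}-\hat\lambda_{\hat\jmath}\theta_0|\le|\hat D_{\hat\jmath}-D_{\hat\jmath}|+L|\hat\lambda_{\hat\jmath}-\lambda_{\hat\jmath}|\le(1+L\sqrt p)\mathcal E .$$

Projection onto the convex set $\Theta$ does not increase the distance to $\theta_0$, so $|\hat\theta-\theta_0|\le C\mathcal E$. If instead $\sqrt p\,\mathcal E>\lambda_0/2$, the same inequality follows from $|\hat\theta-\theta_0|\le2L$. Taking expectations proves the theorem. □

**Remark 1** Taking $q=1$ shows that, under C1 and C3–C5, every monotone link and every link of bounded variation permits the rate $n^{-s/(2s+1)}$, for all $s>0$. With the three derivatives assumed by Kuruwita et al. (2011), the rate is $n^{-3/7}$.

## 4 Optimality of the Rate

Let $\mathcal R_n=\inf_{\tilde\theta}\sup_{\mathcal P(s,q)}E|\tilde\theta-\theta_0|$, the infimum being over all estimators. For the lower bounds we add one condition.

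C6: $B$ does not meet the diagonal $\{t\mathbf 1:t\in\mathbb R\}$. Also $L\ge1$, $\sigma\ge1$, and $c_0,\kappa$ are below positive thresholds depending only on $p,B,L,V$.

On the diagonal, the normalization makes the index independent of $\beta$. The restrictions on the constants ensure that the class contains the models constructed below.

**THEOREM 2** *Under C6, the following hold for all large $n$.*

*(a) For all $s>0$ and $q\ge1$, $\mathcal R_n\ge cn^{-s/(2s+1)}$.*

*(b) If $q>2s+1$, then $\mathcal R_n\ge cn^{-2s/(2s+1+q)}$.*

*(c) If $q>2$, then $\mathcal R_n\ge cn^{-\rho}$ for each fixed $\rho>\max\{2s/(qs+2s+2),\,2s/(4s+q)\}$.*

*(d) If $1/(p-1)<s<1$, then $\mathcal R_n\ge cn^{-s/q}$.*

*Parts (a), (b) and (d) hold even if the link, which may depend on $n$, is disclosed to the statistician.*

The exponent in (b), and the maximum in (c), are smaller than $s/(2s+1)$. Comparing with Theorem 1 gives the following.

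**Corollary 1** *Assume C6.*

*(i) If $q<2$ and $q\le2s+1$, then $\mathcal R_n\asymp n^{-s/(2s+1)}$.*

*(ii) If $q>\min(2,2s+1)$, then $n^{s/(2s+1)}\mathcal R_n$ grows at least as a positive power of $n$.*

*(iii) In the remaining case $q=2$, $s\ge1/2$, we have $c\le n^{s/(2s+1)}\mathcal R_n\le C(\log n)^2$.*

*(iv) If $1/(p-1)<s<1$ and $q>\max(2s+1,qs+1)$, then $\mathcal R_n\asymp n^{-s/q}$.*

*The estimator $\hat\theta$ attains the rates in (i) and (iv).*

We do not determine the logarithmic factor in (iii), nor the exact rate in the part of (ii) not covered by (iv).

Correlating small oscillations of a regression function with those of a sampling probability is an idea of Robins et al. (2009). In (b) and (d), the oscillations will come from passing a random coefficient curve through one fixed link. In (c), a random coefficient curve will prevent observations far from $u_0$ from revealing the link.

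**An auxiliary experiment**

By C6 there are a unit vector $v\in\mathcal H$ and a ball $B'\subset(-1,1)^p$, containing $B$ in its interior, such that $v^Tx\ge c$ on $B'$. Fix a smooth density $f_0$ on $\mathbb R^p$ that is supported on $B'$ and positive on $B$.

Let $a(z)$ and $m(z)$ satisfy $|a|\le1/2$ and $|m|\le1/6$. Draw $8n$ independent points $Z_i$ from the density $f_0(x)$ on $B'\times[0,1]$. Given $Z_i=z$, draw $(R_i,Y_i)$ with density

$$\pi(0,y)=1-a(z),\qquad \pi(1,y)=\{1+a(z)\}\{1+3ym(z)\} \tag{8}$$

relative to the uniform law on $\{0,1\}\times[-1,1]$. Note that $\pi\ge1/4$.

If the draws were continued indefinitely, the first $n$ with $R_i=1$ would be an independent sample with regression function $m$, conditional variance at most one, and design density proportional to $f_0(1+a)$. This density is at least $f_0/3$. Since $\mathrm{pr}(R_i=1)\ge1/4$, that sample lies among the first $8n$ draws with probability tending to one, uniformly in $a$ and $m$. Thus any estimator for (1) can be run in the auxiliary experiment.

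The usual reduction to testing then shows that $\mathcal R_n\ge cr$ whenever there are two priors, supported on admissible models, such that:

- their sets of values of $\beta(u_0)$ are at distance at least $cr$; and
- their mixture laws $Q_0,Q_1$ in the auxiliary experiment are within $1/2$ in total variation.

For a sequence $r\to0$, we redefine $h$ and $W$ and introduce $b$ and $\theta_*$ by

$$h=r^{1/s},\qquad W=[u_0-h,u_0+h],\qquad b=r^q,\qquad \theta_*=\mathbf 1/p .$$

Let $\Lambda$ be smooth and supported on $[-1/2,1/2]$, with $0\le\Lambda\le1$ and $\Lambda(0)=1$. For a small constant $c_1$, put

$$\beta^0(u)=\theta_*,\qquad \beta^1(u)=\theta_*+c_1r\Lambda\{(u-u_0)/h\}v .$$

All links will have the form

$$g(t)=\gamma\{t+rG(t/b)\},\qquad |G|\le1,\quad|G'|\le1. \tag{9}$$

Since $r|G(t/b)-G(t'/b)|\le2|t-t'|^{1/q}$, a small fixed $\gamma$ ensures C2 and $|g|\le1/6$. In every construction $g(\theta_0^Tx)\to\gamma\theta_*^Tx$ uniformly, so C5 holds for small $\kappa$.

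Fix a smooth $\chi$ supported on $[-1,2]$, with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. In (b) and (c) we use the random perturbation

$$\eta(u)=\delta\sum_{j\in\mathcal J}\zeta_j\,\chi(u/\tau-j),\qquad \delta=\mu b,\qquad \tau=(\delta/c_1)^{1/s}. \tag{10}$$

Here the $\zeta_j$ are independent, with a fixed smooth symmetric density on $\mathbb R$ supported on $[-1,1]$. The factor $\mu$ and the index set $\mathcal J$ will be specified. We have $|\eta|\le3\delta$ and $E\eta=0$, and the $s$-Hölder norm of $\eta$ is at most $Cc_1$. Hence $\beta^0+\eta v$ and $\beta^1+\eta v$ satisfy C1 for small $c_1$.

We also use the second moment identity for mixtures (Ingster & Suslina, 2003). If $Q=E\,p_\eta^{\otimes8n}$ and $Q_*=p_*^{\otimes8n}$, and $\eta'$ is an independent copy of $\eta$, then

$$1+\chi^2(Q,Q_*)=E(1+\Gamma)^{8n}\le Ee^{8n\Gamma},\qquad \Gamma=\int\frac{(p_\eta-p_*)(p_{\eta'}-p_*)}{p_*}. \tag{11}$$

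**Lemma 4** *Let $m^0,m^1$ be independent random functions bounded by $1/6$, with $|m^0-m^1|\le Cr$, that equal a common nonrandom function for $u\notin W$. Write $\bar m^j=Em^j$ and $\nu=\mathrm{var}(m^0)$. Assume the following.*

*(i) For some function $t(z)$ and some $d>0$, the value of $(m^0,m^1)$ at any $z\in B'\times W$ is independent of the collection of its values on $\{z'\in B'\times W:|t(z')-t(z)|>d\}$.*

*(ii) Wherever $\bar m^0\ne\bar m^1$, we have $\nu>0$ and $2|\bar m^1-\bar m^0|\,|m^0-\bar m^0|\le\nu$.*

*Put $a=(\bar m^1-\bar m^0)(m^0-\bar m^0)/\nu$ where $\bar m^0\ne\bar m^1$, and $a=0$ elsewhere. Then the Kullback–Leibler divergence between the mixtures generated by $(a,m^0)$ and $(a,m^1)$ is at most*

$$Cn^2r^2\,\mathrm{pr}\{U_1,U_2\in W,\ |t(Z_1)-t(Z_2)|\le d\}.$$

**PROOF :** We have $|a|\le1/2$, $E(am^1)=0$ and $E(am^0)=\bar m^1-\bar m^0$. Hence $E\{(1+a)m^0\}=E\{(1+a)m^1\}$, and the averaged density (8) at each $z$ is the same under both priors.

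Condition on all the $Z_i$, whose law does not depend on the prior. Call an observation with $U_i\in W$ paired if there is a $j\ne i$ with $U_j\in W$ and $|t(Z_i)-t(Z_j)|\le d$. By (i), the unpaired observations, including those outside $W$, split off as independent factors of the two mixtures. These factors agree.

For fixed $(a,m^0,m^1)$, the two versions of (8) are at least $1/4$ and differ by at most $Cr$, so their divergence is at most $Cr^2$. By joint convexity and additivity of the divergence, the conditional divergence of the mixtures is at most $Cr^2$ times the number of paired observations. Taking expectations gives the result. □

**PROOF OF THEOREM 2 :** We treat the four parts in turn.

**Analysis of (a)**

Take $G=0$ and $a=0$, and compare $\beta^0$ with $\beta^1$. The divergence is at most $Cnhr^2=Cnr^{2+1/s}$. Choose $r=cn^{-s/(2s+1)}$ with $c$ small and apply Pinsker's inequality.

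**Analysis of (b)**

Take $G=\cos$ under both priors. In (10), let $\mu$ be a large constant and let $\mathcal J$ index the bumps supported in $W$. As $q>1$, we have $\delta=o(r)$ and $\tau=o(h)$. The coefficient curves are $\beta^0+\eta v$ and $\beta^1+\eta'v$, where $\eta'$ is an independent copy of $\eta$. Their values at $u_0$ are separated by at least $c_1r/2$. Let $m^0,m^1$ be the corresponding regression functions.

Condition (i) of Lemma 4 holds with $t(z)=u$ and $d=3\tau$. The means $\bar m^0,\bar m^1$ can differ only when $|u-u_0|\le h/2$, and at such a point some bump in (10) equals one. The phase $\Phi=(\theta_*+\eta v)^Tx/b$ then contains an independent summand $\mu\zeta_jv^Tx$. Since $v^Tx\ge c$, the Riemann–Lebesgue lemma gives

$$|Ee^{i\Phi}|\le\varepsilon_\mu,\qquad |Ee^{2i\Phi}|\le\varepsilon_\mu,$$

where $\varepsilon_\mu\to0$ as $\mu\to\infty$, uniformly in $z$ and $n$. The same holds for the phase of $m^1$. For large $\mu$ and $n$ it follows that

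$$\nu\ge\gamma^2r^2/4,\qquad |m^0-\bar m^0|\le2\gamma r,\qquad |\bar m^1-\bar m^0|\le\gamma r(2\varepsilon_\mu+c_1\sqrt p).$$

Thus condition (ii) holds when $\mu$ is large and $c_1$ is small. With $a$ as in Lemma 4, the divergence is at most $Cn^2r^2h\tau\le Cn^2r^{2+1/s+q/s}$. Choose $r=cn^{-2s/(2s+1+q)}$ with $c$ small.

**Analysis of (c)**

Let $r=n^{-\rho}$ and $\mu=n^\varepsilon$. By the assumptions on $q$ and $\rho$, we can fix $\varepsilon>0$ so small that

$$\delta=o(r),\qquad n^2r^2h^2b\to0,\qquad n^2r^4\tau\to0. \tag{12}$$

Fix an integer $M\ge1/\varepsilon$. Let $\phi$ be smooth, compactly supported, and equal to a positive multiple of $t^M$ on $[0,1]$. With independent uniform signs $\xi_k$, put

$$G(t)=\sum_{k\in\mathbb Z}\xi_k\,\phi^{(M)}(t-k),$$

and scale $\phi$ so that the bounds in (9) hold for all signs. Then $EG(t)=0$ and $\mathrm{var}\,G(t)\ge c$ for all $t$. Moreover, $G$ has finite dependence range and is the $M$th derivative of a uniformly bounded function. In (10), let $\mathcal J$ index the bumps whose supports meet $[0,1]$ and are disjoint from $W$.

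Under the first prior, the link is (9) and the coefficient is $\theta_*+\eta v$, with $\eta$ independent of $\xi$. Under the second, the link is $\gamma t$ and the coefficient is $\beta^1$. The values at $u_0$ differ by $c_1r$.

We pass from $Q_0$ to $Q_1$ through an intermediate law $\tilde Q$. Its regression function $m^0$ equals $g(\theta_*^Tx)$ for $u\in W$ and $\gamma\theta_*^Tx$ for $u\notin W$. Let $m^1=\gamma\beta^1(u)^Tx$. For $u\in W$,

$$\nu\ge c\gamma^2r^2,\qquad |m^0-\bar m^0|\le\gamma r,\qquad |\bar m^1-\bar m^0|\le c_1\sqrt p\,\gamma r .$$

For small $c_1$, Lemma 4 therefore applies with $t(z)=\theta_*^Tx$ and $d=Cb$. We use its function $a$, which depends only on $\xi$, in all three laws. The divergence between $\tilde Q$ and $Q_1$ is at most $Cn^2r^2h^2b$, which tends to zero.

To compare $Q_0$ with $\tilde Q$, condition on $\xi$. The two regression functions differ only for $u\notin W$, where $a=0$, and their difference is

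$$d_\eta(z)=\gamma\big[\eta(u)v^Tx+rG\{(\theta_*+\eta(u)v)^Tx/b\}\big].$$

We have $|d_\eta|\le Cr$. If $u$ is farther than $2\tau$ from $W$, some bump in (10) equals one at $u$. Integrating by parts $M$ times in the corresponding $\zeta_j$, and using $E\eta=0$, gives $|Ed_\eta(z)|\le Cr\mu^{-M}$.

By (8), the quantity in (11) has the form $\Gamma=\int_{u\notin W}k(z)d_\eta(z)d_{\eta'}(z)\,dz$, where $k$ is bounded, nonnegative, supported on $B'\times[0,1]$ and free of $\eta,\eta'$. Therefore

$$E\Gamma\le Cr^2(\mu^{-2M}+\tau).$$

Also, $\Gamma$ depends on $O(1/\tau)$ independent variables, and changing one of them changes $\Gamma$ by at most $Cr^2\tau$. For a function $F$ of independent variables with bounded differences $d_i$, one has $Ee^{F-EF}\le\exp(\sum d_i^2/8)$ (McDiarmid, 1989). Hence

$$Ee^{8n\Gamma}\le\exp\{C(nr^2\mu^{-2M}+nr^2\tau+n^2r^4\tau)\}\to1,$$

by (12), the choice of $M$, and $nr^2\tau=(n^2r^4\tau)^{1/2}\tau^{1/2}$. The bound is uniform in $\xi$. Thus $Q_0$, $\tilde Q$ and $Q_1$ are within $o(1)$ of one another in total variation, which proves (c).

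**Analysis of (d)**

Take $G=\cos$. We now perturb the coefficient at all scales and in all directions of $\mathcal H$. With $\tau_l=h2^{-l}$, put

$$\eta(u)=c_2\sum_{l\ge0}\tau_l^s\sum_j\zeta_{lj}\,\chi(u/\tau_l-j).$$

The inner sum runs over the bumps supported in $W$, and the $\zeta_{lj}$ are independent and uniform on the unit ball of $\mathcal H$. Since $s<1$,

$$|\eta|\le Cc_2r,\qquad |\eta(u)-\eta(u')|\le Cc_2\sum_l\tau_l^s\min(1,|u-u'|/\tau_l)\le Cc_2|u-u'|^s .$$

Choose $c_1$ and then $c_2$ small enough that C1 holds and $|\eta|\le c_1r/4$. The two priors are $\beta=\beta^0+\eta$ and $\beta=\beta^1+\eta$, whose values at $u_0$ are separated by $c_1r/2$. Under either prior define

$$D=\{\beta(u)-\theta_*\}^Tx/r,\qquad \Phi=\beta(u)^Tx/b,\qquad a=-2D\cos\Phi .$$

For small $c_1$ we have $|a|\le1/2$, and $a=0$ for $u\notin W$.

We compare each mixture with the same product law $Q_*$. This law has $a=0$, and its regression function is $m_*=\gamma\theta_*^Tx$ for $u\in W$ and $g(\theta_*^Tx)$ for $u\notin W$. The laws can differ only for $u\in W$. There $m=m_*+\gamma r(D+\cos\Phi)$, and the choice of $a$ gives

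$$(1+a)m-m_*=\gamma r\cos\Phi+a(m_*+\gamma rD)-\gamma rD\cos2\Phi .$$

Every term on the right oscillates. Indeed, by (8), $\pi-\pi_*=\sum_{k\in\{\pm1,\pm2\}}F_ke^{ik\Phi}$, where each $F_k$ is a polynomial in $x$ of degree at most two with uniformly bounded coefficients.

The function $f_0/\pi_*$ is smooth and compactly supported in $x$, with uniformly bounded derivatives. Let $\beta,\beta'$ be independent draws from the same prior. Integration by parts in $x$ bounds the contribution of a fixed $u\in W$ to $\Gamma$ by

$$C\max_{k,k'\in\{\pm1,\pm2\}}\{1+|k\beta(u)+k'\beta'(u)|/b\}^{-p}.$$

If $k'=-k$, the norm in this expression is at least $|\eta(u)-\eta'(u)|$. Otherwise $\mathbf 1^T(k\beta+k'\beta')=k+k'\neq0$, so the norm is at least $p^{-1/2}$, which exceeds $|\eta(u)-\eta'(u)|$ for large $n$. Consequently

$$\Gamma\le C\,\Xi,\qquad \Xi=\int_W\Omega\{\eta(u)-\eta'(u)\}\,du,\qquad \Omega(y)=(1+|y|/b)^{-p}. \tag{13}$$

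We bound the moments of $\Xi$ by a discrete version of the occupation time arguments of Khas'minskii (1959) and Berman (1973). Let $t_0=u_0-h<t_1<\cdots<t_k<u_0+h$, and put $d_i=\min(t_i-t_{i-1},\,u_0+h-t_i)\le h$. Choose the level $l$ with $d_i/6<\tau_l\le d_i/3$, and let $j=\lfloor t_i/\tau_l\rfloor$. The bump $(l,j)$ equals one at $t_i$, is supported in $W$, and vanishes at $t_1,\ldots,t_{i-1}$. In particular, these $k$ bumps are distinct.

Since $\int_{\mathcal H}\Omega=Cb^{p-1}$, integration over the coefficient of the $i$th bump, with everything else fixed, gives

$$E\big[\Omega\{\eta(t_i)-\eta'(t_i)\}\mid\text{all other coefficients}\big]\le C\,\Upsilon(d_i),\qquad \Upsilon(d)=\min\{1,(bd^{-s})^{p-1}\}.$$

Integrating these coefficients in the order $i=k,\ldots,1$ yields

$$E\prod_{i=1}^k\Omega\{\eta(t_i)-\eta'(t_i)\}\le C^k\prod_{i=1}^k\{\Upsilon(t_i-t_{i-1})+\Upsilon(u_0+h-t_i)\}.$$

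Because $s(p-1)>1$, we have $\int_0^\infty\Upsilon\le Cb^{1/s}$. Integrating over $t_k,\ldots,t_1$ in turn therefore gives $E\Xi^k\le k!\,(Cb^{1/s})^k$. By (11) and (13),

$$1+\chi^2(Q_j,Q_*)\le\sum_{k\ge0}(Cnb^{1/s})^k\qquad(j=0,1).$$

Take $r=cn^{-s/q}$, so that $nb^{1/s}=c^{q/s}$. For small $c$, both $\chi^2$ divergences are at most $1/4$, and $Q_0$ and $Q_1$ are within $1/2$ in total variation. This proves (d).

In (a), (b) and (d), a single link was used under both priors, which proves the last assertion of the theorem. □
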